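# Efficiency of kernel estimators of analytic densities on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pelletier's kernel density estimator is considered on a compact real-analytic Riemannian manifold of dimension $d\ge2$. The kernel is non-random and vanishes beyond a fixed radius $r$ below the injectivity radius. It is otherwise arbitrary, and may change sign and depend on the sample size. For densities bounded in a sufficiently thin Grauert tube of radius $\gamma$, the best kernel attains the minimax $L^2$ rate but never the minimax constant. The ratio of the two risks is asymptotically at most $\mathrm{AGM}(1,\coth(\pi r/2\gamma))^d$, where AGM is the arithmetic-geometric mean, with equality on flat and hyperbolic manifolds. For mixtures of heat kernels on a manifold of constant curvature, the minimax rate is attained if and only if the curvature is positive. On the standard torus, the best kernel risk has order $(\log n/\log\log n)^d/n$ instead of $(\log n)^{d/2}/n$.

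*Index Terms* — **Kernel density estimation, Riemannian manifolds, Analytic densities, Lower bounds, Exact constants.**

## 1 Introduction

There are two classical ways to estimate a density on a compact Riemannian manifold. Hendriks (1990) truncates its expansion in eigenfunctions of the Laplacian. Pelletier (2005) averages volume-corrected functions of the geodesic distance, with a bandwidth below the injectivity radius, and so needs only local geometry. Pelletier obtained the rate $n^{-4/(d+4)}$, and observed that kernels with vanishing moments match the rate of Hendriks at every finite order of smoothness. For later results under finite smoothness, see (Cleanthous et al., 2020; Berenfeld and Hoffmann, 2021; Chen and Li, 2026, Lemma 23; Klopp and Noskov, 2026).

In this paper, we ask how far the parity between the two methods extends. For analytic densities on the line, kernels of unbounded support are asymptotically efficient (Golubev and Levit, 1996). They also attain the minimax rate for Gaussian mixtures (Kim, 2014). The closest work on the cost of locality is that of Ibragimov (2006, 2007), who estimates entire densities on Euclidean space from the observations that fall in a bounded set. The factor $\log n/\log\log n$ is familiar from that setting. We know of no lower bound that separates the best estimator of Pelletier's form from the estimator of Hendriks.

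We show that the two separate in the constant on every compact analytic manifold of dimension at least two, for densities analytic in a thin tube. The loss is computed exactly on flat manifolds, hyperbolic manifolds and spheres. For mixtures of heat kernels, the two methods separate in the rate on flat and hyperbolic manifolds, but not on spheres.

Our optimal kernels are the polynomial kernels of minimum variance (see Gasser et al., 1985, for the line), composed with a conformal change of the radial variable. The idea of transplanting polynomials from an ellipse to a strip comes from numerical quadrature (Hale and Trefethen, 2008).

Section 2 sets up the problem and two variance bounds. Analytic densities are treated in Section 3, and mixtures of heat kernels in Section 4.

## 2 Definitions and first properties

Throughout, $(M,g)$ is a connected compact real-analytic Riemannian manifold without boundary, of dimension $d\ge2$. It has distance $d_g$, volume measure $v_g$ and volume $V$. We fix $0<r<inj_g(M)$ and write $B_M(p,r)$ for the closed ball. The volume density $\theta_p(q)=\theta_q(p)$ is the Jacobian of $\exp_p$ at $\exp_p^{-1}(q)$. We put $c_d=\omega_d/(2\pi)^d$, where $\omega_d$ is the volume of the unit ball of $\mathbb R^d$.

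A *kernel* is any function $K:\mathbb R_+\to\mathbb R$ that vanishes beyond $r$ and satisfies $K(|\cdot|)\in L^2(\mathbb R^d)$. Its norms are taken on $\mathbb R^d$. Given i.i.d. observations $X_1,\dots,X_n$ with density $f$, let
$$f_{n,K}(p)=\frac1n\sum_{i=1}^n k(p,X_i),\qquad k(p,q)=\frac{K(d_g(p,q))}{\theta_q(p)}.$$
For a class $\mathcal F$ of densities, set
$$P_n(\mathcal F)=\inf_K\sup_{f\in\mathcal F}\mathbb E_f\|f_{n,K}-f\|^2_{L^2(M)}.$$
The minimax risk $R_n(\mathcal F)$ is defined in the same way, with the infimum over all estimators.

**Remark 2.1** The bandwidth has been absorbed into $K$. Thus $P_n$ covers kernels of all orders and all bandwidths up to $r$, chosen with knowledge of $n$, $M$ and $\mathcal F$.

For a function $h$ on $M$, let $h_p(t)$ be the mean of $h(\exp_p tu)$ over unit vectors $u$. Define
$$D_0\psi=\psi(0)-\int_{\mathbb R^d}K(|v|)\psi(|v|)\,dv,\qquad Dh(p)=D_0h_p=h(p)-\int_Mk(p,q)h(q)\,dv_g(q),$$
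$$W(p)=\int_Mk(p,q)^2\,dv_g(q)=\int_{T_pM}\frac{K(|v|)^2}{\theta_p(\exp_pv)}\,dv .$$
The decomposition into bias and variance reads
$$\mathbb E_f\|f_{n,K}-f\|_2^2=\|Df\|_2^2+\frac1n\Big(\int_MWf\,dv_g-\|f-Df\|_2^2\Big).\tag{1}$$

Let $(\varphi_j)$ be a real orthonormal basis of eigenfunctions of the nonnegative Laplacian, with $\Delta\varphi_j=\lambda_j^2\varphi_j$. The local Weyl law (Hörmander, 1968) states that, uniformly in $p$,
$$\sum_{\lambda_j\le\Lambda}\varphi_j(p)^2\sim c_d\Lambda^d.\tag{2}$$
In particular $|\varphi_j|\le C(1+\lambda_j)^{d/2}$.

The Grauert tube $M_\gamma=\{\exp_p(iv):p\in M,\ |v|<\gamma\}$ plays the role of the strip $S_\gamma=\{|\mathrm{Im}\,t|<\gamma\}$. Write $\|h\|_\gamma=\sup_{M_\gamma}|h|$. There is $\gamma_0>0$ such that the following holds for $0<\gamma<\gamma_0$ (Boutet de Monvel, 1978; Lempert and Szőke, 1991; Zelditch, 2012). Every unit speed geodesic extends to a holomorphic map $S_\gamma\to M_\gamma$, and the images of these maps cover $M_\gamma$. The $\varphi_j$ extend holomorphically to $M_\gamma$. For $\varepsilon>0$ and $h$ holomorphic on $M_\gamma$,
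$$\|\varphi_j\|_\gamma\le C_\varepsilon e^{(\gamma+\varepsilon)\lambda_j},\qquad |\langle h,\varphi_j\rangle|\le C_\varepsilon e^{-(\gamma-\varepsilon)\lambda_j}\|h\|_\gamma .\tag{3}$$
On flat tori and round spheres one may take $\gamma_0=\infty$. In constant curvature $-1$ one has $\gamma_0\le\pi/2$.

Fix $0<\gamma<\gamma_0$, $L>1/V$ and $\tau>0$. We study two classes, each with its own cut-off frequency $N$.

- $\mathcal A_\gamma$ consists of the densities that extend holomorphically to $M_\gamma$ with $\|f\|_\gamma\le L$. Here $N=\log n/(2\gamma)$.
- $\mathcal H_\tau$ consists of the heat kernel mixtures $e^{-\tau\Delta}\nu$, where $\nu$ is a probability measure on $M$. Here $N=(\log n/(2\tau))^{1/2}$.

The benchmark follows by standard arguments.

**Proposition 2.2** *For both classes, $R_n\sim c_dN^d/n$, and the estimator of Hendriks attains this risk.*

**Proof:** Estimate the coefficients with $\lambda_j\le(1+\varepsilon)N$ by their empirical means, and the others by zero. The squared bias is $o(1/n)$, by (3) or by the bound $|\langle f,\varphi_j\rangle|\le e^{-\tau\lambda_j^2}\sup|\varphi_j|$. By (2), the variance is at most $(1+o(1))c_d(1+\varepsilon)^dN^d/n$.

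Conversely, consider the functions $1/V+\sum a_j\varphi_j$, where $0<\lambda_j\le(1-\varepsilon)N$ and $|a_j|\le n^{-1/2+\varepsilon/4}$. They tend uniformly to $1/V$ and belong to the class for large $n$. The Fisher information for each $a_j$ is $(1+o(1))nV$. The van Trees inequality (Gill and Levit, 1995), with a product prior, gives a Bayes risk of at least $(1+o(1))/(nV)$ per coefficient. There are $(1+o(1))c_dV(1-\varepsilon)^dN^d$ coefficients. Let $\varepsilon\to0$. □

Call a sequence of kernels *competitive* for one of the two classes if its maximal risk is $O((\log n)^d/n)$. Both classes contain $1/V$, and $\theta$ is bounded above and below on the balls $B_M(p,r)$. Hence (1) shows that a competitive sequence satisfies
$$\|K\|_1\le C\|K\|_2\le C'(\log n)^{d/2},\qquad \sup_{f\in\mathcal F}\|Df\|_2\le n^{-1/2+o(1)}.\tag{4}$$
By Fatou's lemma it also satisfies, for any $w_n\to\infty$,
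$$\liminf\frac n{w_n}\sup_{f\in\mathcal F}\mathbb E_f\|f_{n,K}-f\|_2^2\ge\frac1V\int_M\liminf\frac{W(p)}{w_n}\,dv_g(p).\tag{5}$$

One family of polynomials supplies both the kernels and the test functions. With $\alpha=d/2$, and $P_s^{(\alpha,0)}$ the Jacobi polynomial, let
$$Q_s(x)=\omega_d^{-1}\binom{s+\alpha}{s}P_s^{(\alpha,0)}(1-2x).$$
We use the following facts (Szegő, 1975, §4.3 and Theorems 7.32.1, 8.21.8). The polynomial $Q_s$ is orthogonal to lower degrees for the weight $x^\alpha$ on $[0,1]$. It satisfies $|Q_s|\le Q_s(0)$ there, and $Q_s=O(s^{(d-1)/2})$ on compact subsets of $(0,1)$. Rodrigues' formula gives
$$\int_0^1P_s^{(\alpha,0)}(1-2x)\,x^{\alpha-1}dx=\frac1{\alpha\binom{s+\alpha}s},\qquad\int_0^1P_s^{(\alpha,0)}(1-2x)^2x^\alpha dx=\frac1{2s+\alpha+1}.$$
The map $u\mapsto|u|^2$ sends Lebesgue measure on $\mathbb R^d$ to $\alpha\omega_dx^{\alpha-1}dx$. So for every polynomial $\Pi$ of degree at most $s$, with integrals over the unit ball,
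$$\int Q_s(|u|^2)\Pi(|u|^2)\,du=\Pi(0),\qquad\int|u|^2Q_s(|u|^2)^2du=\frac{\alpha\,Q_s(0)}{2s+\alpha+1}.\tag{6}$$
Thus the measure $Q_s(|u|^2)^2du$ on the unit ball has mass $Q_s(0)\sim c_d(2s)^d$, and it concentrates at the origin as $s\to\infty$.

**Proposition 2.3** *Let $\zeta:[0,r]\to[0,1]$ be an increasing diffeomorphism with $\zeta'(0)=a$, and let*
$$K(t)=Q_s(\zeta(t)^2)\,\zeta'(t)\,(\zeta(t)/t)^{d-1},\qquad 0\le t\le r.\tag{7}$$
*Then $D_0$ annihilates the polynomials of degree at most $s$ in $\zeta^2$. As $s\to\infty$, $W\sim c_d(2as)^d$ uniformly on $M$, and $\|K\|_1=O(s^{d/2})$.*

**Proof:** Substitute $u=\zeta(|v|)v/|v|$, whose Jacobian is $J=\zeta'(t)(\zeta(t)/t)^{d-1}$ at $t=|v|$. The first claim becomes (6). Also $W=\int Q_s(|u|^2)^2(J/\theta)\,du$, where $J/\theta$ is bounded and tends to $a^d$ at the origin, uniformly on $M$. The bound on $\|K\|_1$ follows by the Cauchy-Schwarz inequality. □

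**Proposition 2.4** *Let $\sigma$ be smooth on $B_M(p,r)$, with $0<\sigma<1$ away from $p$, and $\sigma(\exp_pv)=a^2|v|^2+O(|v|^3)$ for some $a>0$. Consider a sequence of kernels, integers $s\to\infty$, and functions $h$ on this ball such that*
$$h(p)=Q_s(0),\qquad|h|\le|Q_s\circ\sigma|,\qquad Dh(p)\to0.$$
*Then $W(p)\ge(1+o(1))c_d(2as)^d$.*

**Proof:** The Morse lemma gives coordinates $u$ near $p$ in which $\sigma=|u|^2$. In these coordinates $v_g$ has density $a^{-d}$ at the origin. Outside this neighborhood, $\sigma$ stays in a compact subset of $(0,1)$. Therefore $\int_{B_M(p,r)}h^2dv_g\le(1+o(1))a^{-d}Q_s(0)$. The claim follows from
$$(Q_s(0)-Dh(p))^2\le W(p)\int_{B_M(p,r)}h^2dv_g.\qquad\square$$

## 3 Analytic densities

In this section $N=\log n/(2\gamma)$, so that $n^{-1/2}=e^{-\gamma N}$. Put
$$\beta(x)=\mathrm{AGM}\big(1,\coth(\pi x/2)\big).$$

**Theorem 3.1** *For every $M$ as in Section 2, every $0<r<inj_g(M)$ and every $0<\gamma<\gamma_0$,*
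$$1<\liminf\frac{P_n(\mathcal A_\gamma)}{R_n(\mathcal A_\gamma)}\le\limsup\frac{P_n(\mathcal A_\gamma)}{R_n(\mathcal A_\gamma)}\le\beta(r/\gamma)^d.$$
*Moreover, there are $C,\gamma_1>0$, depending only on $M$, such that the lower limit is at least $(1-C\gamma^2)\beta(r/\gamma)^d$ when $\gamma<\gamma_1$.*

For $0<\kappa<1$, let $\mathbf K(\kappa)$ be the complete elliptic integral of the first kind with modulus $\kappa$, and let $\mathbf K'(\kappa)=\mathbf K(\sqrt{1-\kappa^2})$. Put
$$\mu(\kappa)=\frac{\pi\mathbf K'(\kappa)}{2\mathbf K(\kappa)},\qquad b(\kappa)=\frac{\pi}{2\sqrt\kappa\,\mathbf K'(\kappa)}=\mathrm{AGM}(\kappa^{1/2},\kappa^{-1/2}).$$
The last equality is Gauss's formula.

**Theorem 3.2** *Under the same assumptions:*

*i) If $M$ has constant zero or negative curvature, then $P_n(\mathcal A_\gamma)/R_n(\mathcal A_\gamma)\to\beta(r/\gamma)^d$.*

*ii) If $M$ is the unit sphere, the ratio tends to $(b(\kappa)/b(\kappa_0))^d$, where $\mu(\kappa_0)=\gamma$ and $\kappa=\kappa_0\,\mathrm{sn}^2(\mathbf K(\kappa_0)r/\pi,\kappa_0)$.*

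The proofs use a conformal map and five lemmas. The set $E_\kappa=\{\sin^2(z/2):|\mathrm{Im}\,z|<\mu(\kappa)\}$ is the interior of an ellipse with foci $0$ and $1$. By Schwarz's formula for the ellipse (Nehari, 1952, Ch. VI), the relation
$$\Phi_\kappa\big(\kappa\,\mathrm{sn}^2(\mathbf K(\kappa)z/\pi,\kappa)\big)=\sin^2(z/2)$$
defines a conformal map $\Phi_\kappa$ from the unit disc onto $E_\kappa$. It is real on the real axis and maps $[0,\kappa]$ increasingly onto $[0,1]$. Also $\Phi_\kappa'(0)=\pi^2/(4\kappa\mathbf K(\kappa)^2)$.

We recall two inequalities of Bernstein, with $\mu=\mu(\kappa)$. A polynomial of degree $s$ bounded by $1$ on $[0,1]$ is bounded by $e^{\mu s}$ on $E_\kappa$. A holomorphic function bounded by $1$ on $E_\kappa$ is within $C_\kappa e^{-\mu s}$, on $[0,1]$, of a polynomial of degree at most $s$.

The even holomorphic functions on $S_\gamma$ are exactly the holomorphic functions of $w(t)=\tanh^2(\pi t/4\gamma)$, which ranges over the unit disc. Set
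$$\kappa=w(r),\qquad\sigma_{r,\gamma}=\Phi_\kappa\circ w.$$
Then $\sigma_{r,\gamma}(t)=a^2t^2+O(t^4)$ with $a=\pi^2/(8\gamma\sqrt\kappa\,\mathbf K(\kappa))$. One step of the AGM iteration gives
$$2\gamma a/\mu=b(\kappa)=\beta(r/\gamma).\tag{8}$$

On the unit sphere we use a variant. The even $2\pi$-periodic holomorphic functions on $S_\gamma$ are the holomorphic functions of $\sin^2(t/2)\in E_{\kappa_0}$. So they are the holomorphic functions of $w(t)=\kappa_0\,\mathrm{sn}^2(\mathbf K(\kappa_0)t/\pi,\kappa_0)$ on the unit disc. With this $w$, the same definitions give $a=\sqrt{\kappa_0}\,\mathbf K(\kappa_0)/(2\sqrt\kappa\,\mathbf K(\kappa))$ and
$$2\gamma a/\mu=b(\kappa)/b(\kappa_0).\tag{9}$$

**Lemma 3.3** *We have $P_n(\mathcal A_\gamma)\le(1+o(1))(2\gamma a/\mu)^dc_dN^d/n$, with the constant (8) on every $M$, and with the constant (9) on the unit sphere.*

**Proof:** Take the kernel (7) with $\zeta=\sqrt{\sigma_{r,\gamma}}$ and $s=\lceil(\log n+\log\log n)/(2\mu)\rceil$. For $f\in\mathcal A_\gamma$, the mean $f_p$ is even, holomorphic and bounded by $L$ on $S_\gamma$. On the sphere it is also periodic. It is therefore a bounded holomorphic function of $\sigma_{r,\gamma}\in E_\kappa$. By Bernstein's approximation and Proposition 2.3,
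$$|Df(p)|^2\le C(1+\|K\|_1)^2e^{-2\mu s}=o(s^d/n).$$
Since $s\sim\gamma N/\mu$, the claim follows from (1). □

In particular, a sequence of kernels whose maximal risk is $(1+o(1))P_n(\mathcal A_\gamma)$ is competitive. We fix such a sequence for the rest of this section.

**Lemma 3.4** *Uniformly over bounded holomorphic $h$ on $M_\gamma$ that are real on $M$,*
$$\sup_M|Dh|\le e^{-\gamma N+o(N)}\|h\|_\gamma.\tag{10}$$
*Consequently, suppose that a holomorphic map $\sigma:M_\gamma\to E_\kappa$ is real on $M$ and satisfies the assumptions of Proposition 2.4 at $p$. Then*
$$\liminf W(p)/(c_dN^d)\ge(2\gamma a/\mu(\kappa))^d.$$

**Proof:** Let $\|h\|_\gamma\le1$, and let $\bar h$ be the mean of $h$ on $M$. For a fixed $c>0$, both $1/V$ and $1/V+c(h-\bar h)$ belong to $\mathcal A_\gamma$. So (4) gives $\|Dh\|_2\le e^{-\gamma N+o(N)}$.

Differentiating $\int K(|v|)h(\exp_pv)\,dv$ in a local orthonormal frame gives $\|Dh\|_{H^m}\le C_m(1+\|K\|_1)=e^{o(N)}$ for each $m$. Now use the inequality $\|u\|_\infty\le C_m\|u\|_2^{1-d/2m}\|u\|_{H^m}^{d/2m}$, with $m$ arbitrarily large. This proves (10).

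For the second claim, take $h=Q_s\circ\sigma$ and $s=\lfloor(1-\varepsilon)\gamma N/\mu\rfloor$. Then $\|h\|_\gamma\le Q_s(0)e^{\mu s}$, so $Dh(p)\to0$. Apply Proposition 2.4 and let $\varepsilon\to0$. □

The next two lemmas show that the restriction $r<inj_g(M)$ always has a cost.

**Lemma 3.5** *Fix $p\in M$ and $r<t_0<inj_g(M)$. There are $\delta,C>0$ such that, for every finite signed measure $\nu$ on $B_M(p,r)$, the function*
$$F_\nu(z)=\sum_je^{i\lambda_jz}\varphi_j(p)\int\varphi_j\,d\nu,\qquad\mathrm{Im}\,z>0,$$
*extends holomorphically to the disc $|z-t_0|<\delta$, where $|F_\nu|\le C\|\nu\|_{TV}$.*

**Proof:** Let $u(z)=e^{iz\sqrt\Delta}\nu$. This distribution on $M$ is holomorphic in $z$ for $\mathrm{Im}\,z>0$ and smooth in $z$ up to the real axis.

The function $U(y)=u(iy)$ solves the elliptic equation $U_{yy}=\Delta U$, and $U(0)$ vanishes outside the ball. Outside the ball, its odd extension in $y$ is therefore a solution, and so is real-analytic. By uniqueness of continuation in $z$, the wave $u(t)$ is real-analytic in $(t,q)$ near $\{0\}\times(M\setminus B_M(p,r))$.

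The analytic wave front set of a solution of the wave equation is a union of null bicharacteristics (Hörmander, 1971). Those above $(t_0,p)$ reach $t=0$ at distance $t_0>r$ from $p$. Hence $u$ is real-analytic near $(t_0,p)$. It follows that $F_\nu(z)=u(z)(p)$ extends to some disc around $t_0$.

For uniformity, consider the set of $\nu$ for which $F_\nu$ extends to the disc of radius $1/m$ with bound $m$. It is convex and symmetric, and it is closed by Montel's theorem. These sets cover the Banach space of measures. By Baire's theorem, one of them contains a ball around $0$. □

**Lemma 3.6** *For every $p\in M$, $\liminf W(p)/(c_dN^d)>1$.*

**Proof:** Let $\nu=\delta_p-k(p,\cdot)v_g$ and $F=F_\nu$, so that $\int\varphi_jd\nu=D\varphi_j(p)$. For $\lambda_j\le N$, (3) and (10) bound this coefficient by $e^{-\gamma(N-\lambda_j)+o(N)}$. For all $j$, (4) bounds it by $e^{o(N)}(1+\lambda_j)^{d/2}$. Summing gives
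$$|F(x+iy)|\le y^{-2d}e^{-Ny+o(N)},\qquad0<y\le\gamma.\tag{11}$$

We first improve this exponent near $x=0$. We may assume $\delta<\gamma$ in Lemma 3.5. Then $|F|\le e^{o(N)}$ on the disc $|z-t_0|<\delta$. By (11), $|F|\le e^{-\delta N/4+o(N)}$ on the smaller disc $|z-t_0-i\delta/2|\le\delta/4$. The two-constants theorem gives $c>0$ such that $|F|\le e^{-2cN}$ on $|z-t_0|\le\delta/2$ for large $n$.

Fix a small $\varepsilon>0$. On the strip $\varepsilon\le y\le\gamma$, the subharmonic function $N^{-1}\log|F|+y$ is at most $o(1)$. On the segment $\{|x-t_0|\le\delta/4,\ y=\varepsilon\}$ it is at most $-c$. So it is at most $o(1)$ minus $c$ times the harmonic measure of this segment. As $\varepsilon\to0$, that harmonic measure converges to a function bounded below by $c'y$ on $\{|x|\le1,\ 0<y\le\gamma/2\}$. Hence there is $\eta>0$ such that, for each fixed $y\in(0,\gamma/2]$,
$$|F(x+iy)|\le e^{-(1+2\eta)Ny+o(N)},\qquad|x|\le1.\tag{12}$$

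Termwise integration gives
$$\sum_jD\varphi_j(p)\,\varphi_j(p)\,e^{-(\lambda_j-\lambda)^2/2N}=\sqrt{\frac N{2\pi}}\int_{\mathrm{Im}\,z=y}F(z)\,e^{-i\lambda z-Nz^2/2}\,dz.$$
Let $\lambda\le(1+\eta)N$. Up to a factor $e^{o(N)}$, the integrand is at most $e^{N(-\eta y+y^2/2)}$ for $|x|\le1$, by (12). It is at most $e^{N(\eta y+y^2/2-x^2/2)}$ for $|x|>1$, by (11). Taking $y$ small and fixed, we see that the sum is exponentially small in $N$, uniformly in $\lambda$.

Now put
$$\chi(\xi)=\frac1{\sqrt{2\pi N}}\int_{-N}^{(1+\eta)N}e^{-(\xi-\lambda)^2/2N}d\lambda,\qquad h=\sum_j\chi(\lambda_j)\varphi_j(p)\varphi_j.$$
Integrating in $\lambda$ shows that $Dh(p)\to0$. By (2), both $h(p)$ and $\|h\|_2^2$ are equivalent to $c_d(1+\eta)^dN^d$. The inequality $(h(p)-Dh(p))^2\le W(p)\|h\|_2^2$ completes the proof. □

Suppose now that $M$ is flat or hyperbolic. After rescaling, the curvature is $0$ or $-1$, and we put $\varrho=0$ or $\varrho=(d-1)/2$ accordingly. Let $\psi_\lambda$ be the radial eigenfunction on the universal cover with eigenvalue $\lambda^2+\varrho^2$ and $\psi_\lambda(0)=1$. We use the following facts about the spherical transform (Koornwinder, 1984; in the flat case it is the Fourier transform).

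- We have $\psi_\lambda(t)=\int\cos(\lambda y)\,d\pi_t(y)$, where $\pi_t$ is a positive measure on $[-t,t]$ of mass at most $1$.
- The Plancherel measure has density $O((1+\lambda)^{d-1})$, and its mass on $[0,\Lambda]$ is equivalent to $c_d\Lambda^d$.
- Let $x(t)=t^2$ in the flat case and $x(t)=2\cosh t-2$ in the hyperbolic case. The spherical transform of $H(x(t))$ is the Fourier transform in $t$ of its Abel transform $\int_{\mathbb R^{d-1}}H(x(t)+|y|^2)\,dy$.

Put $G(\lambda)=D_0\psi_\lambda$ and $\xi_j=(\lambda_j^2-\varrho^2)^{1/2}$. The mean value property of eigenfunctions gives $D\varphi_j=G(\xi_j)\varphi_j$.

Since $d\ge2$, the periodic geodesics of $M$ have measure zero. The remainder in Weyl's law is then $o(\Lambda^{d-1})$ (Duistermaat and Guillemin, 1975), and so
$$\xi_{j+1}-\xi_j\to0.\tag{13}$$

On the real line, $|G^{(m)}|\le\|K\|_1r^m$ for $m\ge1$. Suppose that an interval of length $\ell$ contains $\lambda$ and $m$ nodes $x_i$ at mutual distances at least $\delta$. Lagrange interpolation, with its remainder, gives
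$$|G(\lambda)|\le\frac{(2\ell/\delta)^{m-1}}{(m-1)!}\max_i|G(x_i)|+\|K\|_1\frac{(r\ell)^m}{m!}.\tag{14}$$

**Lemma 3.7** *If $M$ is flat or hyperbolic, then $\liminf W(p)/(c_dN^d)\ge\beta(r/\gamma)^d$ for every $p$.*

**Proof:** By (3) and (10), $|G(\xi_j)|\le e^{-\gamma(N-\xi_j)+o(N)}$ for real $\xi_j\le3N$. We extend this bound to all $\lambda\in[0,N]$.

Fix $0<\eta\le\varepsilon<1$. By (13), for large $n$ the interval $[\lambda+\eta N,\lambda+2\eta N]$ contains $m=\lceil\varepsilon N\rceil$ of the $\xi_j$ at mutual distances at least $\eta/(2\varepsilon)$. With $\ell=2\eta N$, (14) gives
$$|G(\lambda)|\le e^{o(N)}\Big(e^{(8\varepsilon+2\gamma\eta)N-\gamma(N-\lambda)}+(2er\eta/\varepsilon)^m\Big).$$
Choose $\eta$ so small that the last term is at most $e^{-\gamma N}$. Since $\varepsilon$ is arbitrary,
$$|G(\lambda)|\le e^{-\gamma(N-\lambda)+o(N)},\qquad0\le\lambda\le N.\tag{15}$$

Fix $r'>r$, and let $\sigma=\sigma_{r',\gamma}$, with constants $a$ and $\mu$ as in (8). Put
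$$s=\lfloor(1-\varepsilon)\gamma N/\mu\rfloor,\qquad h(t)=Q_s(\sigma(t))\,e^{-x(t)}.$$
Then $h(t)=H(x(t))$, where $H$ is holomorphic on $x(S_\gamma)$ and $|H(z)|\le Q_s(0)e^{\mu s}|e^{-z}|$.

The domain $x(S_\gamma)$ is the inside of a parabola, or of one branch of a hyperbola because $\gamma<\pi/2$. In either case it is stable under addition of positive numbers. The Abel transform of $h$ is therefore holomorphic on $S_\gamma$ and bounded there by $CQ_s(0)e^{\mu s}|e^{-x(t)}|$. Shifting the contour bounds the spherical transform of $h$ by $CQ_s(0)e^{\mu s-\gamma\lambda}$.

Now use the inversion formula, with (15) for $\lambda\le N$ and $|G|\le1+\|K\|_1$ for $\lambda>N$:
$$|D_0h|\le CQ_s(0)e^{\mu s}\int_0^\infty|G(\lambda)|e^{-\gamma\lambda}(1+\lambda)^{d-1}d\lambda\le e^{\mu s-\gamma N+o(N)}\to0.$$
Proposition 2.4 applies to $h(d_g(p,\cdot))$. With (8), it gives the lower bound $(1-\varepsilon)^d\beta(r'/\gamma)^d$. Let $\varepsilon\to0$ and $r'\to r$. □

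**Proof of Theorem 3.1:** By Proposition 2.2, the upper bound is Lemma 3.3. The strict lower bound follows from Lemma 3.6 and (5).

For the last assertion, take a real-analytic isometric embedding $\iota$ of $M$ in a Euclidean space (Greene and Jacobowitz, 1971). It has a bounded holomorphic extension to some tube $M_{2\gamma_1}$. Along unit speed geodesics $c$, Taylor's formula gives, uniformly,
$$|\mathrm{Im}\,\iota(c(t+iy))|\le|y|+C|y|^3,\qquad|y|<\gamma_1.$$
Hence $|\mathrm{Im}\,\iota|<\gamma':=\gamma(1+C\gamma^2)$ on $M_\gamma$.

For a complex vector $z$ and the bilinear scalar product,
$$2(\mathrm{Im}\sqrt{z\cdot z})^2=|z\cdot z|-\mathrm{Re}(z\cdot z)\le2|\mathrm{Im}\,z|^2.$$
Put $r'=r\gamma'/\gamma>r$. Since $\sigma_{r',\gamma'}$ is even, the function
$$\sigma(q)=\sigma_{r',\gamma'}\Big(\sqrt{(\iota(q)-\iota(p))\cdot(\iota(q)-\iota(p))}\Big)$$
is holomorphic on $M_\gamma$ with values in $E_\kappa$. Chords are no longer than arcs, and agree with them to first order, so $\sigma$ satisfies the assumptions of Proposition 2.4. By (8), its constants obey $2\gamma a/\mu=(\gamma/\gamma')\beta(r/\gamma)$. Lemma 3.4 and (5) give the result, after a change of $C$. □

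**Proof of Theorem 3.2:** The upper bounds are in Lemma 3.3. The lower bound in i) follows from Lemma 3.7 and (5).

For ii), take $r<r'<\pi$ and the periodic version of $\sigma_{r',\gamma}$. Then $\sigma_{r',\gamma}(d_g(p,q))$ is a holomorphic function of $p\cdot q$ on the ellipse $\cos(S_\gamma)$. Along any complex geodesic, $p\cdot c(t)=A\cos(t-t_1)$ with $0\le A\le1$ and $t_1$ real, and this lies in that ellipse. So the function extends to a holomorphic map $M_\gamma\to E_\kappa$. Apply Lemma 3.4, (9) and (5), and let $r'\to r$. □

## 4 Mixtures of heat kernels

We now take $N=(\log n/(2\tau))^{1/2}$. The minimax risk has order $(\log n)^{d/2}/n$, and the geometry decides whether a kernel can reach it.

**Theorem 4.1** *Let $M$ be as in Section 2 and have constant curvature. Let $\tau>0$ and $0<r<inj_g(M)$.*

*i) If the curvature is $1$, then $\limsup P_n(\mathcal H_\tau)/R_n(\mathcal H_\tau)\le\sin(r/2)^{-d}$. On the unit sphere the ratio converges to this value.*

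*ii) If the curvature is zero or negative, then $P_n(\mathcal H_\tau)/R_n(\mathcal H_\tau)\to\infty$.*

*iii) If $M=\mathbb R^d/(2\pi\mathbb Z)^d$, then*
$$P_n(\mathcal H_\tau)\sim\frac{c_d}n\Big(\frac{\log n}{r\log\log n}\Big)^d.$$

**Proof:** By (3), $\mathcal H_\tau\subset\mathcal A_\gamma$ for $L$ large. By Lemma 3.3, it is thus enough to prove the lower bounds for competitive kernels. For $\lambda_j>0$, the density $V^{-1}(1+e^{-\tau\lambda_j^2}\varphi_j/\sup|\varphi_j|)$ lies in $\mathcal H_\tau$, as does $1/V$. So (4) gives, for all $j$,
$$\|D\varphi_j\|_2\le n^{-1/2+o(1)}e^{\tau\lambda_j^2}(1+\lambda_j)^{d/2}.\tag{16}$$

*i)* The eigenfunctions lift to spherical harmonics. For a harmonic of degree $l$, the spherical means are polynomials of degree at most $l$ in $\sin^2(t/2)$. Take (7) with $\zeta(t)=\sin(t/2)/\sin(r/2)$ and $s=\lceil(1+\varepsilon)N\rceil$. Then $D$ annihilates the degrees up to $s$, and the other degrees contribute a squared bias $o(1/n)$. Proposition 2.3 gives the upper bound, since $2a=1/\sin(r/2)$.

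On the sphere, let $r<r'<\pi$, $s=\lfloor(1-\varepsilon)N\rfloor$ and
$$h(q)=Q_s\big(\sin^2(d_g(p,q)/2)/\sin^2(r'/2)\big).$$
This is a spherical polynomial of degree $s$, bounded by $e^{O(s)}=n^{o(1)}$. Each $D\varphi_j$ is a multiple of $\varphi_j$, so (16) gives $Dh(p)\to0$. Apply Proposition 2.4 and (5), and let $\varepsilon\to0$ and $r'\to r$.

*ii)* By (16), $|G(\xi_j)|\le n^{-1/4}$ for $\xi_j\in[N/4,N/2]$ and large $n$. Fix $A\ge1$. By (13), this interval contains $m=\lceil6rAN\rceil$ such nodes, separated by a constant that does not depend on $n$. With $\ell=AN$, (14) gives
$$\sup_{[0,AN]}|G|\le e^{O(N)}n^{-1/4}+\|K\|_12^{-m}\to0.$$
The spherical transform of $K/\theta$ is $1-G$. Plancherel's formula gives $W\ge(1+o(1))c_d(AN)^d$. Since $A$ is arbitrary, the claim follows from (5).

*iii)* Put $\ell_n=\log n/\log\log n$. The heat kernel is a periodized Gaussian. So for $f\in\mathcal H_\tau$, the mean $f_p$ is even and entire, with $|f_p(t)|\le Ce^{|t|^2/4\tau}$. By Cauchy's estimate on $|t|=\sqrt s$, its Taylor polynomial of degree $2s$ has error at most $s^{-s}e^{O(s)}$ on $[0,r]$. Take (7) with $\zeta(t)=t/r$ and $s=\lceil(1+\varepsilon)\ell_n/2\rceil$. The squared bias is $o(1/n)$ and $W\sim c_d(2s/r)^d$. This proves the upper bound.

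For the lower bound, expand
$$G(\lambda)=\sum_jG_j\lambda^{2j},\qquad G_j=\frac{(-1)^je_j}{(2j)!}D_0(t^{2j}).$$
Here $e_j$ is the mean of $u_1^{2j}$ over unit vectors $u$, and $e_j\ge d^{-j}$ by Jensen's inequality. Set
$$m=\lceil\ell_n\rceil,\qquad Y=\frac{\log n}{(\log\log n)^{1/4}},\qquad T(x)=\sum_{j<m}G_jx^j.$$
On $[0,Y]$, Taylor's formula gives
$$|T(x)-G(\sqrt x)|\le\|K\|_1\frac{(r^2Y)^m}{(2m)!}\le n^{-1+o(1)}.$$

Every sum of two squares is an eigenvalue of the torus. At least $cY/\sqrt{\log Y}$ integers in $[0,Y]$ are sums of two squares (Landau, 1908), and this exceeds $m$ for large $n$. Since $e^{\tau Y}=n^{o(1)}$, (16) gives $|T|\le n^{-1/2+o(1)}$ at $m$ distinct integers of $[0,Y]$. Lagrange's formula then shows, for complex $|x|\le Y$, that
$$|T(x)|\le\frac{(4Y)^{m-1}}{(m-1)!}\,n^{-1/2+o(1)}=n^{-1/2+o(1)},$$
because $m\log(Y/m)=o(\log n)$. By Cauchy's estimate, $|G_j|\le Y^{-j}n^{-1/2+o(1)}$ for $j<m$.

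Let $s=\lfloor(1-\varepsilon)\ell_n/2\rfloor$. Uniformly in $j\le s$,
$$|D_0(t^{2j})|\le(4ds^2/Y)^s\,n^{-1/2+o(1)}=n^{-\varepsilon/2+o(1)}.$$
For $r'>r$, the coefficients of $Q_s(t^2/r'^2)$ are at most $e^{O(s)}=n^{o(1)}$ in modulus, by the inequalities of Bernstein and Cauchy. Hence $D_0\big(Q_s(t^2/r'^2)\big)\to0$. Proposition 2.4 gives $W\ge(1+o(1))c_d(2s/r')^d$. Use (5), and let $\varepsilon\to0$ and $r'\to r$. □

## 5 Concluding Remarks

The constant satisfies $\beta(x)-1\sim e^{-\pi x}$ as $x\to\infty$, and $\beta(x)\sim1/(x\log(1/x))$ as $x\to0$. The loss is thus small when the support is wide compared with the radius of analyticity. In the other direction, the last bound of Theorem 3.1 holds for every $r$. So for small $\gamma$, kernels whose supports shrink to a point cannot attain the minimax rate on $\mathcal A_\gamma$, whatever their order.

The contrast in Theorem 4.1 comes from the spectrum. A sphere has about $N$ distinct frequencies below $N$, and a radial kernel can reproduce all of them with a variance of order $N^d/n$. Flat and hyperbolic manifolds have too many distinct frequencies for this.

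We have not determined the exact constant for $\mathcal A_\gamma$ in variable curvature, where Theorem 3.1 locates it within a factor $1+O(\gamma^2)$. The exact rate for $\mathcal H_\tau$ on hyperbolic manifolds also remains open.
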